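# FIXED POINT SETS OF SET-VALUED CONTRACTIONS WITH REGULAR VALUES AND NONCONVEX QUASI-VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a set-valued contraction of a Hilbert space whose values are closed and $r$-prox-regular for a common $r>0$. We prove that its fixed point set is homotopy equivalent to each of its values, and that the two sets have homeomorphic complements. The same holds in any Banach space when the Lipschitz constant is smaller than a regularity constant of $C$, which equals $1$ for convex values. This bound is sharp. When the prox-regular values are compact and one of them has a component of nonzero Euler characteristic, we show that the associated quasi-variational problem is solvable for every continuous operator. For sufficiently thin tubes around such values in $\mathbb R^n$, this condition is also necessary.

*Key words and phrases:* Prox-regularity, Set-valued contraction, Fixed point set, Quasi-variational inequality, Euler characteristic.

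*2020 Mathematics Subject Classification.* 47H10, 49J40, 49J53, 54C55, 55M20.

## 1. INTRODUCTION

In a quasi-variational inequality, the constraint set depends on the unknown. Bounkhel, Tadj and Hamdi [3] proposed the following nonconvex form of this problem in a Hilbert space $H$:

$$\text{(SNVP)}\qquad \text{Find } x^*\in C(x^*) \text{ such that } F(x^*)\cap -N(C(x^*);x^*)\neq\emptyset .$$

Here $C$ has uniformly prox-regular values and is Lipschitz with constant $\kappa<1$. Their analysis is perturbative. It uses strong monotonicity, a Lipschitz condition on the projection onto $C(x)$ as a function of $x$, and a step size condition that forces $F$ to be small along the iterates.

Two global questions remain. What does the feasible set

$$\operatorname{Fix}(C):=\{x:\ x\in C(x)\}$$

look like? And when does (SNVP) have a solution, if $F$ is neither monotone nor small?

The first question is a classical one about set-valued contractions. The set $\operatorname{Fix}(C)$ is nonempty by the theorem of Covitz and Nadler [11]. Schirmer [23] proved that it is connected when $C$ acts on the line and its values are compact intervals. Ricceri [22] proved that it is an absolute retract when the values are closed convex subsets of a Banach space. This was extended to decomposable values [4], to mappings with a selection property [15], and, by Semenov, to paraconvex values (see [21] for this class). All these theorems conclude that $\operatorname{Fix}(C)$ is contractible. We know of no result that determines its topology when the values are, for instance, spheres, knots or domains with holes.

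Our main result, Theorem 3.1, does so. For a contraction with $r$-prox-regular values, any point $x_0$ and any $0<s<r$, there is a homeomorphism of the whole space carrying

$$\{x:\ d(x,C(x_0))\le s\}\qquad\text{onto}\qquad\{x:\ d(x,C(x))\le s\}.$$

Moreover, $\operatorname{Fix}(C)$ is homotopy equivalent to $C(x_0)$, and their complements are homeomorphic. The values may be unbounded, and no differentiability in $x$ is assumed.

We prove the theorem in Banach spaces under the condition $\kappa<\mu$, where $\mu\in(0,1]$ is the regularity constant of Definition 2.1. This allows values with reentrant corners. For every $\mu$, the theorem fails at $\kappa=\mu$. Convex values have $\mu=1$, so Ricceri's theorem is included, and the assertions about homeomorphisms appear to be new even in that case.

For the second question, existence is known when the values are convex and lie in a compact set [5]. It is also known for a fixed, sufficiently regular compact set of nonzero Euler characteristic [1], with a converse for epi-Lipschitz sets [10]. See [2] for recent topological results on generalized games. We obtain an Euler characteristic criterion for moving compact prox-regular sets (Theorems 4.1 and 4.3). Compactness cannot be omitted, even for convex values and $F(x)=x-p$. These existence results therefore complement the convergence theorems of [3] and do not contain them.

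Some of the tools are standard. We use pseudo-gradient fields for Lipschitz functions [6] and the isotopy argument for distance functions [17], and we apply the Lefschetz theorem on a graph, in the spirit of [12]. Topological stability under small perturbations is known in finite dimensions, both for smooth constraint systems [18] and for neighbourhoods of compact sets of positive $\mu$-reach [7]. In our setting, $\operatorname{Fix}(C)$ may be at infinite Hausdorff distance from every value. The main step is to interpolate between two parametrizations of $C$ across the level sets of the residual, in a way that can be localized in space.

Section 2 fixes the notation and the regularity condition. Section 3 contains the theorem on $\operatorname{Fix}(C)$ and the examples showing its sharpness. Section 4 treats (SNVP).

## 2. PRELIMINARIES

Throughout, $E$ is a real Banach space with closed unit ball $\mathbb B$, and $H$ is a real Hilbert space. We write $d_A(z)=d(z,A)$. All set-valued mappings have nonempty closed values. For $C:E\rightrightarrows E$, put

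$$\psi(y,z):=d(z,C(y)).$$

We call $C$ *$\kappa$-Lipschitz* if $|\psi(y,z)-\psi(y',z)|\le\kappa\|y-y'\|$ for all $y,y',z$. This is the condition used in [3]. It is equivalent to $\mathcal H(C(y),C(y'))\le\kappa\|y-y'\|$, where $\mathcal H$ is the Hausdorff distance. If $\kappa<1$, we call $C$ a *contraction*.

For a Lipschitz function $f$, Clarke's directional derivative is

$$f^\circ(p;w):=\limsup_{p'\to p,\ t\downarrow0}\frac{f(p'+tw)-f(p')}{t}.$$

It is sublinear in $w$ and upper semicontinuous in $p$. It is also the support function of the Clarke subdifferential $\partial f(p)$; see [8].

**Definition 2.1.** Let $\mu\in(0,1]$ and $r\in(0,\infty]$. A Lipschitz mapping $C$ is *$(\mu,r)$-regular* if

$$\inf_{v\in\mathbb B}\psi^\circ\big((y,z);(0,v)\big)\le-\mu\qquad\text{whenever } 0<\psi(y,z)<r .$$

We denote by $N(A;x)$ the proximal normal cone of a closed set $A\subset H$. The set $A$ is *$r$-prox-regular* if

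$$\langle\xi,a-x\rangle\le\frac{\|\xi\|}{2r}\|a-x\|^2\qquad\text{for all } a,x\in A,\ \xi\in N(A;x).\tag{2.1}$$

In that case, each $z$ with $d_A(z)<r$ has a unique nearest point $P_A(z)$ in $A$. Moreover, $d_A$ is $C^1$ on $\{0<d_A<r\}$, with gradient of norm one [9].

**Proposition 2.1.** *A Lipschitz mapping $C$ is $(\mu,r)$-regular in each of the following cases:*

i) *the values are convex, $\mu=1$ and $r=\infty$;*

ii) *$E=H$, and every value $A$ satisfies $\|\xi\|\ge\mu$ for all $\xi\in\partial d_A(z)$ with $0<d_A(z)<r$;*

iii) *$E=H$, the values are $r$-prox-regular, and $\mu=1$.*

The sets in ii) are the positively $\mu$-far sets of [19]. In $\mathbb R^n$, they are the sets of $\mu$-reach at least $r$ considered in [7].

*Proof.* Fix $(y,z)$ with $0<\psi(y,z)<r$.

i) Take $a\in C(y)$, and put $\ell=\|a-z\|$ and $v=(a-z)/\ell$. By convexity of $\psi(y',\cdot)$, for $0<t\le\ell$,

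$$\frac{\psi(y',z'+tv)-\psi(y',z')}{t}\le\frac{\psi(y',z'+\ell v)-\psi(y',z')}{\ell}.$$

The right side tends to $-\psi(y,z)/\ell$ as $(y',z')\to(y,z)$. By the choice of $a$, this limit can be made arbitrarily close to $-1$.

ii) Let $A=C(y)$, let $\xi_0$ be the element of least norm in $\partial d_A(z)$, and put $v=-\xi_0/\|\xi_0\|$. Then $d_A^\circ(z;v)\le-\mu$.

Put $\rho=\psi(y,z)/2$. For $(y',z')$ near $(y,z)$, $|t|\le\rho/2$ and $a\in C(y')$, we have $\|z'+tv-a\|\ge\rho$. The second derivative of this norm in $t$ is therefore at most $1/\rho$. Hence $t\mapsto\psi(y',z'+tv)-t^2/(2\rho)$ is concave on $[-\rho/2,\rho/2]$, being an infimum of concave functions. For $0<t,\ell\le\rho/2$, this gives

$$\frac{\psi(y',z'+tv)-\psi(y',z')}{t}\le\frac{\psi(y',z')-\psi(y',z'-\ell v)}{\ell}+\frac{t+\ell}{2\rho}.$$

Let $(y',z',t)\to(y,z,0)$, and then let $\ell\downarrow0$. We obtain $\psi^\circ((y,z);(0,v))\le d_A^\circ(z;v)\le-\mu$.

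iii) This is a special case of ii). □

**Proposition 2.2.** *Let $C$ be Hausdorff continuous on $K\subset H$, with $r$-prox-regular values. Then $P(y,z):=P_{C(y)}(z)$ is continuous on $\{(y,z)\in K\times H:\psi(y,z)<r\}$.*

*Proof.* Put $p=P(y,z)$ and $d=\psi(y,z)$. By (2.1),

$$\|z-a\|^2\ge d^2+(1-d/r)\|a-p\|^2\qquad\text{for all } a\in C(y).$$

If $(y_n,z_n)\to(y,z)$, choose $a_n\in C(y)$ with $\|a_n-P(y_n,z_n)\|\to0$. Then $\|z-a_n\|\to d$, so $a_n\to p$. □

We write ANR for a metric absolute neighbourhood retract, and $\chi$ for the Euler characteristic. We shall use three classical facts; see [16] for the first two and [20] for the third.

**(T1)** A retract of a relatively open subset of a convex set in a normed space is an ANR. A contractible ANR is an absolute retract. A compact ANR has finitely many components and finitely generated homology.

**(T2)** Let $Y$ be a compact ANR, and let $p:Y\to Y$ be homotopic to the identity. If $\chi(Y)\ne0$, then $p$ has a fixed point. If $Y=\overline\Omega$ for an open set $\Omega\subset\mathbb R^n$ containing all fixed points of $p$, then $\deg(I-p,\Omega,0)=\chi(Y)$.

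**(T3)** Let $\Omega\subset\mathbb R^n$, $n\ge2$, be bounded, open and connected. Let $f:\overline\Omega\to\mathbb R^n$ be continuous, with no zero on $\partial\Omega$ and with $\deg(f,\Omega,0)=0$. Then $f|_{\partial\Omega}$ has a continuous extension to $\overline\Omega$ without zeros.

## 3. MAIN RESULTS

### 3.1. The Fixed Point Set

For $s>0$ and $A\subset E$, put

$$A^s:=\{x:\ d_A(x)\le s\},\qquad \operatorname{Fix}_s(C):=\{x:\ d(x,C(x))\le s\}.$$

**Assumptions $\mathcal A_1$.**

1. $C:E\rightrightarrows E$ is $\kappa$-Lipschitz and $(\mu,r)$-regular.
2. $\kappa<\mu$.

By Proposition 2.1, these assumptions hold for every contraction of $H$ with $r$-prox-regular values. They also hold for every contraction of $E$ with convex values.

**Theorem 3.1.** *Suppose that $\mathcal A_1$ holds. Let $x_0\in E$ and $0<s<r$. Then:*

i) *there is a homeomorphism of $E$ onto itself that maps $C(x_0)^s$ onto $\operatorname{Fix}_s(C)$;*

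ii) *there is a homeomorphism $k:E\setminus C(x_0)\to E\setminus\operatorname{Fix}(C)$ such that*
$$d\big(k(x),C(k(x))\big)=d(x,C(x_0))\qquad\text{whenever } 0<d(x,C(x_0))\le s;$$

iii) *$\operatorname{Fix}(C)$ is an ANR and a strong deformation retract of $\operatorname{Fix}_s(C)$, and it is homotopy equivalent to $C(x_0)$.*

We first set up the proof. After a translation, we may assume that $x_0=0$. We may also assume that $r<\infty$. Choose $\mu'<\mu$ and $1<L_0<L$ such that

$$\delta:=\mu'-\kappa L>0,\qquad\text{and put}\qquad c:=2r/\delta .$$

Let $O=\{0<\psi<r\}\subset E\times E$. By Definition 2.1 and upper semicontinuity, each point of $O$ has a neighbourhood on which $\psi^\circ(\,\cdot\,;(0,v))<-\mu'$ for some fixed $v\in\mathbb B$. Combine these vectors by a locally finite, locally Lipschitz partition of unity. By sublinearity, we obtain a locally Lipschitz map $V:O\to\mathbb B$ with

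$$\psi^\circ\big((y,z);(0,V(y,z))\big)\le-\mu'\qquad\text{on } O.\tag{3.1}$$

This map is fixed from now on. For an $L$-Lipschitz map $q:E\to E$, put

$$g_q(x):=\psi(q(x),x),\qquad O_q:=\{0<g_q<r\},\qquad U_q:=\{g_q\le s\}.$$

The function $g_q$ is $2$-Lipschitz, because $\kappa L<1$. The choices $q=0$ and $q=I$ give $U_0=C(0)^s$ and $U_I=\operatorname{Fix}_s(C)$.

**Lemma 3.2.** *Let $q$ be $L$-Lipschitz.*

a) *For $x\in O_q$ and $0<\lambda<r$, the maximal trajectory of $\dot u=V(q(u),u)$ through $x$ meets $\{g_q=\lambda\}$ at exactly one point $\Theta_q(x,\lambda)$. The map $\Theta_q$ is continuous, and*
$$\|\Theta_q(x,\lambda)-\Theta_q(x,\lambda')\|\le|\lambda-\lambda'|/\delta.\tag{3.2}$$

b) *The set $\{g_q=0\}$ is a strong deformation retract of both $U_q$ and $\{g_q<r\}$.*

c) *Let $\gamma$ be an increasing homeomorphism of $[0,r]$. Put $S_q^\gamma(x)=\Theta_q(x,\gamma(g_q(x)))$ on $O_q$, and $S^\gamma_q(x)=x$ elsewhere. Then $S_q^\gamma$ is a homeomorphism of $E$ mapping $U_q$ onto $\{g_q\le\gamma(s)\}$. If $q'$ is $L$-Lipschitz and $q=q'$ on $x+c\mathbb B$, then $S_q^\gamma(x)=S_{q'}^\gamma(x)$.*

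*Proof.* a) A trajectory $u$ has speed at most one. Hence (3.1) gives, as $h\downarrow0$,

$$\begin{aligned} g_q(u(t+h))-g_q(u(t))&\le\psi\big(q(u(t)),u(t+h)\big)-\psi\big(q(u(t)),u(t)\big)+\kappa Lh\\ &\le-\delta h+o(h).\end{aligned}$$

Thus $g_q\circ u$ decreases at a rate of at least $\delta$. A maximal trajectory therefore lasts for a time of at most $r/\delta$, and it has a limit at each end. By maximality, neither limit lies in $O_q$. So $g_q\circ u$ decreases from $r$ to $0$. This proves the first assertion and (3.2).

Let $\eta_t$ denote the local flow, and write $\Theta_q(x,\lambda)=\eta_T(x)$. For $x'$ near $x$, the point $\eta_T(x')$ is defined and depends continuously on $x'$. By (3.2),

$$\|\Theta_q(x',\lambda')-\eta_T(x')\|\le|\lambda'-g_q(\eta_T(x'))|/\delta .$$

The right side tends to $0$ as $(x',\lambda')\to(x,\lambda)$, which proves continuity.

b) By (3.2), $\Theta_q(x,\lambda)$ converges uniformly in $x$ as $\lambda\downarrow0$. Hence $\Theta_q$ extends continuously to $\lambda=0$. For $t\in[0,1]$, define

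$$R(x,t)=\Theta_q(x,(1-t)g_q(x))\quad\text{if } x\in O_q,\qquad R(x,t)=x\quad\text{if } g_q(x)=0.$$

The bound $\|R(x,t)-x\|\le g_q(x)/\delta$ shows that $R$ is also continuous where $g_q=0$. It is the required deformation for both sets.

c) On $O_q$, we have $g_q\circ S_q^\gamma=\gamma\circ g_q$ and

$$\|S_q^\gamma(x)-x\|\le|\gamma(g_q(x))-g_q(x)|/\delta.$$

This bound gives continuity on $\partial O_q$, where $g_q\in\{0,r\}$. The inverse of $S_q^\gamma$ is $S_q^{\gamma^{-1}}$. Finally, the trajectory through $x$ stays in $x+(c/2)\mathbb B$, so it is determined by the restriction of $q$ to $x+c\mathbb B$. □

The next lemma compares two different maps $q$. It does not require a common descent direction for the two functions $g_q$.

**Lemma 3.3.** *Let $q$ and $q'$ be $L_0$-Lipschitz, with $q-q'$ bounded. There is a homeomorphism $h$ of $E$ such that $h(U_q)=U_{q'}$, and such that $h(x)=x$ whenever $q=q'$ on $x+c\mathbb B$.*

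*Proof.* Put

$$\sigma=(r-s)/4,\qquad s'=s+3\sigma,\qquad \varepsilon=\min\{\sigma,(L-L_0)\sigma/2\}.$$

Suppose first that $\|q-q'\|\le\varepsilon$ everywhere. Define

$$\theta(x)=\min\Big\{1,\max\Big\{0,\frac{g_q(x)-s-\sigma}{\sigma}\Big\}\Big\},\qquad p=(1-\theta)q+\theta q'.$$

The function $\theta$ is $(2/\sigma)$-Lipschitz. Hence $p$ is Lipschitz with constant $L_0+2\varepsilon/\sigma\le L$. Any two of the functions $g_q,g_p,g_{q'}$ differ by at most $\kappa\varepsilon\le\sigma$.

If $g_p(x)\le s$ or $g_q(x)\le s$, then $g_q(x)\le s+\sigma$, and so $p(x)=q(x)$. If $g_p(x)>s'$ or $g_{q'}(x)>s'$, then $g_q(x)>s+2\sigma$, and so $p(x)=q'(x)$. Consequently,

$$U_q=U_p,\qquad\{g_p\le s'\}=\{g_{q'}\le s'\}.$$

Choose $\gamma$ with $\gamma(s)=s'$. By Lemma 3.2 c), the homeomorphism

$$h=(S_{q'}^\gamma)^{-1}\circ S_p^\gamma$$

maps $U_q$ onto $U_{q'}$. If $q=q'$ on $x+c\mathbb B$, then $p=q'$ there. Hence $S_p^\gamma(x)=S_{q'}^\gamma(x)$, that is, $h(x)=x$.

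In the general case, consider the $L_0$-Lipschitz maps $q+\frac jm(q'-q)$, $0\le j\le m$. For large $m$, the first case applies to consecutive maps. Each resulting homeomorphism fixes every $x$ such that $q=q'$ on $x+c\mathbb B$, so their composition does too. □

*Proof of Theorem 3.1.* i) The difference between $0$ and $I$ is unbounded. We pass through an intermediate map that equals each of them on alternate spherical shells.

Put $\epsilon=L_0-1$. Let $a:[0,\infty)\to[0,1]$ be Lipschitz, with $\rho|a'(\rho)|\le\epsilon$ almost everywhere. Then $q_a(x):=a(\|x\|)x$ is $L_0$-Lipschitz. Indeed, for $\|x'\|\le\|x\|$,

$$\|q_a(x)-q_a(x')\|\le\|x-x'\|+\|x'\|\,\big|a(\|x\|)-a(\|x'\|)\big|\le(1+\epsilon)\|x-x'\|.$$

For any $\rho_0>0$, one such function is

$$b(\rho)=\min\Big\{1,\max\Big\{0,\tfrac12+\sin\big(\epsilon\log(\rho+\rho_0)\big)\Big\}\Big\}.$$

The components of $\{b\ne0\}$ and of $\{b\ne1\}$ are bounded intervals. Choose $\rho_0$ so large that, in each of these two sets, consecutive components are more than $3c$ apart.

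Fix $i\in\{0,1\}$, and let $J_1,J_2,\dots$ be the components of $\{b\ne i\}$. Let $b_j$ equal $b$ on $J_j$ and $i$ elsewhere. The map $q_{b_j}$ is $L_0$-Lipschitz, and $q_{b_j}-iI$ is bounded. Lemma 3.3 gives a homeomorphism $h_j$ that maps $U_{iI}$ onto $U_{q_{b_j}}$ and is the identity outside

$$N_j=\{x:\ \operatorname{dist}(\|x\|,J_j)\le c\}.$$

In particular, $h_j(N_j)=N_j$.

The sets $N_j$ are at mutual distance at least $c$. Therefore the map $h^{(i)}$ that equals $h_j$ on $N_j$, and the identity elsewhere, is a homeomorphism of $E$. We have $q_b=q_{b_j}$ on $N_j$, and $q_b=iI$ outside $\bigcup_jN_j$. Hence $h^{(i)}(U_{iI})=U_{q_b}$. It follows that

$$h=(h^{(1)})^{-1}\circ h^{(0)}$$

maps $U_0$ onto $U_I$.

ii) By Lemma 3.2 a), the boundary of $U_q$ is $\{g_q=s\}$. So $h$ maps $\{g_0=s\}$ onto $\{g_I=s\}$, and $\{g_0\ge s\}$ onto $\{g_I\ge s\}$. Put $k=h$ on $\{g_0\ge s\}$, and

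$$k(x)=\Theta_I\big(h(\Theta_0(x,s)),\,g_0(x)\big)\qquad\text{if } 0<g_0(x)\le s.$$

The two definitions agree on $\{g_0=s\}$, so $k$ is continuous. Exchanging $0$ and $I$, and replacing $h$ by $h^{-1}$, gives its continuous inverse. The asserted identity holds by construction.

iii) By Lemma 3.2 b), $\operatorname{Fix}(C)$ is a retract of the open set $\{g_I<r\}$. It is therefore an ANR by (T1). The same lemma shows that $\operatorname{Fix}(C)$ and $C(0)$ are strong deformation retracts of $U_I$ and $U_0$, respectively. These two sets are homeomorphic by i). □

For example, suppose that the values of a contraction of $\mathbb R^3$ are $r$-prox-regular trefoil knots. Then its fixed point set has the homotopy type of a circle, and its complement is homeomorphic to that of the trefoil.

Recall that a subset of an $n$-dimensional normed space is *cellular* if it is the intersection of a sequence of closed topological $n$-balls, each contained in the interior of the preceding one.

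**Corollary 3.4.** *Let $C:E\rightrightarrows E$ be $\kappa$-Lipschitz, with convex values.*

i) *If $\kappa<1$, then $\operatorname{Fix}(C)$ is an absolute retract, and $E\setminus\operatorname{Fix}(C)$ is homeomorphic to $E\setminus C(0)$.*

ii) *Suppose that $\dim E<\infty$ and that the values are compact. If $\kappa<1$, or if $\kappa=1$ and $C(E)$ is bounded, then $\operatorname{Fix}(C)$ is cellular.*

*Proof.* Part i) follows from Theorem 3.1 and (T1). In ii), if $\kappa<1$, each $\operatorname{Fix}_s(C)$ is homeomorphic to the convex body $C(0)^s$. This proves the claim in that case.

Let $\kappa=1$. Choose $R$ with $C(E)+2\mathbb B\subset R\mathbb B$. For $j\ge1$, put $s_j=4^{-j}$, and choose $\lambda_j\in(0,1)$ with $(1-\lambda_j)R\le s_j/4$. By Theorem 3.1,

$$B_j=\{x:\ d(x,C(\lambda_jx))\le s_j\}$$

is a topological ball. Since $\operatorname{Fix}_{3s_j/4}(C)\subset B_j\subset\operatorname{Fix}_{5s_j/4}(C)$, these balls have the required properties. □

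The first assertion of i) is Ricceri's theorem. The second gives an additional restriction. For instance, an arc in $\mathbb R^3$ whose complement is not simply connected [14] is an absolute retract, but it is not the fixed point set of any convex-valued contraction of $\mathbb R^3$.

Theorem 3.1 also describes the solution pairs of the problem with $F=F_1+F_2$ considered in [3, Section 3.2], when the constraint set is convex.

**Corollary 3.5.** *Let $K\subset H$ be nonempty, closed and convex. Let $F_1:H\to H$ be Lipschitz and strongly monotone with constant $\alpha$. Let $F_2:H\rightrightarrows H$ be $\eta$-Lipschitz with $r$-prox-regular values, where $\eta<\alpha$. Then*

$$\{(x,w)\in K\times H:\ w\in F_2(x),\ -F_1(x)-w\in N(K;x)\}$$

*is an ANR that is homotopy equivalent to every value of $F_2$.*

*Proof.* By Stampacchia's theorem, the inclusion $-F_1(x)-w\in N(K;x)$ has a unique solution $S(w)$, and $S$ is $(1/\alpha)$-Lipschitz. The displayed set is thus homeomorphic to $\operatorname{Fix}(F_2\circ S)$, to which Theorem 3.1 applies. All values of $F_2$ have the same homotopy type, by the same theorem applied to $x\mapsto F_2(\lambda x)$ with $\lambda>0$ small. □

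### 3.2. Sharpness of the Assumptions

**Example 3.1 ($\kappa=\mu<1$).** Let $\mu=\sin\omega$, where $0<\omega<\pi/2$. In the Euclidean plane, put

$$C(y)=\{z:\ |z_2|\cos\omega\ge(z_1-y_1+1)\sin\omega\}.$$

Each value is the complement of an open wedge. It is star-shaped about the apex, and hence contractible. We have

$$\psi(y,z)=\max\{0,\ (z_1-y_1+1)\sin\omega-|z_2|\cos\omega\}.$$

So $C$ is $\mu$-Lipschitz, and the choice $v=(-1,0)$ shows that it is $(\mu,\infty)$-regular. However, $\operatorname{Fix}(C)=\{x:|x_2|\ge\tan\omega\}$ is disconnected.

**Example 3.2 ($\kappa=\mu=1$).** A translation has no fixed point. The conclusion can also fail when $\operatorname{Fix}(C)$ is nonempty and bounded.

Let $(e_n)$ be the standard basis of $\ell^2$. Define $\gamma:\mathbb R\to\ell^2$ by $\gamma(1/n)=e_n$ and affine interpolation, with $\gamma=0$ on $(-\infty,0]$ and $\gamma=e_1$ on $[1,\infty)$. Let $\Lambda$ be the diagonal operator with entries $\frac12(n+1)^{-4}$. Then $\Lambda^{1/2}\gamma$ is $1$-Lipschitz. On the Hilbert space $\mathbb R\times\ell^2$, put

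$$C(t,u)=[0,1]\times\{(I-\Lambda)u+\Lambda\gamma(t)\}.$$

The values are segments. Convexity of the square, applied in each coordinate, gives

$$\mathcal H\big(C(t,u),C(t',u')\big)^2\le\|u-u'\|^2+\|\Lambda^{1/2}(\gamma(t)-\gamma(t'))\|^2.$$

Hence $C$ is $1$-Lipschitz. Its fixed point set is $\{(t,\gamma(t)):0\le t\le1\}$. Since $\|\gamma(t)\|\ge1/\sqrt2$ for $t>0$, the origin is an isolated point of this set.

**Example 3.3 (contractible values).** Regularity cannot be replaced by the assumption that the values are compact absolute retracts, however small $\kappa>0$ is. Let $a(t)=\max\{-1,\min\{1,2t\}\}$ and $\epsilon>0$. In the plane, put

$$C(y)=\big([-2,2]\times\{0\}\big)\cup\{(t,\epsilon(t-a(y_1))):\ |t|\le2\}.$$

This mapping is $2\epsilon$-Lipschitz, and each value consists of two segments that cross once. The set $\operatorname{Fix}(C)$ is the union of the horizontal segment and the graph of $\epsilon(t-a(t))$. These two arcs meet at $t=-1,0,1$, so $\operatorname{Fix}(C)$ has the homotopy type of a figure eight.

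## 4. SOLVABILITY OF (SNVP)

### 4.1. Nonzero Euler Characteristic

Some topological hypothesis is needed for existence. If $C$ is constantly the unit circle, the strongly monotone operator $F(x)=(x_1-x_2,\,x_1+x_2)$ is nowhere normal to it.

**Assumptions $\mathcal A_2$.**

1. The values of $C:H\rightrightarrows H$ are compact and $r$-prox-regular.
2. There is a nonempty compact convex set $K$ such that $C(K)\subset K$ and $C$ is Hausdorff continuous on $K$.
3. The values of $F$ on $K$ are bounded, closed and convex, and $x\mapsto\sup_{w\in F(x)}\langle w,u\rangle$ is upper semicontinuous on $K$ for each $u\in H$.

A compact prox-regular set is an ANR, by Proposition 2.2 and (T1). The Euler characteristics of its components are therefore defined.

**Theorem 4.1.** *Suppose that $\mathcal A_2$ holds, and let $x_0\in K$. If $C(x_0)$ has $m$ components of nonzero Euler characteristic, then (SNVP) has at least $m$ solutions.*

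For contractions, the second assumption is automatic.

**Lemma 4.2.** *Let $C$ be a contraction of $H$ with compact values, and let $x_0\in H$. Then $\mathcal A_2$(2) holds with some $K$ containing $x_0$.*

*Proof.* If $A$ is compact, so is $C(A)$. By Mazur's theorem, the map

$$A\mapsto\overline{\operatorname{co}}\,(\{x_0\}\cup C(A))$$

sends the nonempty compact convex sets into themselves. It is a contraction of this complete space for the Hausdorff distance. Take $K$ to be its fixed point. □

*Proof of Theorem 4.1.* The graph $G=\{(y,z):y\in K,\ z\in C(y)\}$ is compact. By Proposition 2.2, the map $(y,z)\mapsto(y,P(y,z))$ retracts a relatively open subset of $K\times H$ onto $G$. Thus $G$ is an ANR.

Choose an integer $\ell\ge1$ such that $\mathcal H(C(y),C(y'))<r$ whenever $y,y'\in K$ and $\|y-y'\|\le\operatorname{diam}(K)/\ell$. For $(y,z)\in G$ and $y'\in K$, define

$$z_0=z,\qquad z_j=P\Big(y+\frac j\ell(y'-y),\,z_{j-1}\Big),\qquad\tau(y,z;y')=z_\ell .$$

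The map $\tau$ is continuous, takes its value in $C(y')$, and satisfies $\tau(y,z;y)=z$. Moving $y'$ along the segment from $y$ to $x_0$ gives a strong deformation retraction of $G$ onto $\{x_0\}\times C(x_0)$. Hence $G$ has $m$ components of nonzero Euler characteristic. Let $G'$ be one of them. It suffices to find a solution $x^*$ with $(x^*,x^*)\in G'$.

Suppose first that $F=f$ is single-valued and continuous. Choose $\rho>0$ with $\rho\max_K\|f\|<r$. For $t\in[0,1]$, write $y_t=(1-t)y+tz$, and put

$$\Phi_t(y,z)=\Big(y_t,\ P\big(y_t,\ \tau(y,z;y_t)-t\rho f(z)\big)\Big).$$

This is a homotopy of maps of $G$ into itself, and $\Phi_0$ is the identity. It therefore preserves $G'$. By (T2), $\Phi_1$ has a fixed point $(y,z)\in G'$. The first coordinate gives $y=z$, and the second then gives

$$z=P_{C(z)}(z-\rho f(z)).$$

Thus $z\in C(z)$ and $-f(z)\in N(C(z);z)$.

Now let $F$ satisfy $\mathcal A_2$(3). By compactness of $K$ and the uniform boundedness principle, $F(K)\subset M\mathbb B$ for some $M$. For each $n$, cover $K$ by finitely many open balls of radius $1/n$ with centres $a_i\in K$. Take a subordinate partition of unity $(\lambda_i)$ and points $w_i\in F(a_i)$, and put $f_n=\sum_i\lambda_iw_i$. The first case gives points $x_n$ with

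$$(x_n,x_n)\in G',\qquad -f_n(x_n)\in N(C(x_n);x_n).$$

Along a subsequence, $x_n\to x^*$ and $f_n(x_n)\rightharpoonup w^*$. Then $(x^*,x^*)\in G'$. Upper semicontinuity gives $\langle w^*,u\rangle\le\sup_{w\in F(x^*)}\langle w,u\rangle$ for all $u$, so $w^*\in F(x^*)$.

Given $z\in C(x^*)$, choose $z_n\in C(x_n)$ with $z_n\to z$. Passing to the limit in (2.1), we get

$$\langle-w^*,z-x^*\rangle\le\frac M{2r}\|z-x^*\|^2 .$$

Hence $-w^*\in N(C(x^*);x^*)$. □

### 4.2. Necessity of the Assumptions

For contractions whose values are tubes in $\mathbb R^n$, Theorem 3.1 yields a converse. Solvability for all operators can then be decided from a single value of $C$.

**Theorem 4.3.** *Let $D$ be a contraction of the Euclidean space $\mathbb R^n$ with compact $r$-prox-regular values. Let $0<s<r$, and put $C(x)=D(x)+s\mathbb B$. The following are equivalent:*

i) *(SNVP) has a solution for every continuous $F:\mathbb R^n\to\mathbb R^n$;*

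ii) *some component of $C(0)$ has nonzero Euler characteristic.*

*Proof.* The mapping $C$ is a contraction, and its values are $(r-s)$-prox-regular [13, Corollary 4.9]. So ii) implies i), by Theorem 4.1 and Lemma 4.2.

Suppose that ii) fails. Then $n\ge2$, since compact intervals have Euler characteristic one. Put

$$g(x)=d(x,D(x)),\qquad X=\operatorname{Fix}(C)=\{g\le s\}.$$

By Theorem 3.1 i), applied to $D$, the set $X$ is homeomorphic to $C(0)$. It therefore has finitely many components, each a compact ANR of Euler characteristic zero.

On $X$, put $p(x)=P_{D(x)}(x)$ and $p_t(x)=(1-t)x+tp(x)$. The Lipschitz property of $D$ gives

$$g(p_t(x))\le(1-t+\kappa t)\,g(x),\qquad 0\le t\le1.\tag{4.1}$$

Let $Y$ be a component of $X$, and let $\Omega$ be the open set $Y\cap\{g<s\}$. By (4.1), $p_t(Y)\subset\Omega$ for $t>0$. Thus $\overline\Omega=Y$ and $\partial\Omega=Y\cap\{g=s\}$. Every point of $\Omega$ is joined within $\Omega$ to the connected set $p(Y)$, so $\Omega$ is connected.

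The map $p:Y\to Y$ is homotopic to the identity, and $\|x-p(x)\|=s$ on $\partial\Omega$. By (T2), $\deg(I-p,\Omega,0)=0$. Apply (T3) on each component, and then Tietze's theorem. We obtain a continuous $F:\mathbb R^n\to\mathbb R^n$ that has no zero on $X$ and equals $I-p$ on $\{g=s\}$.

If $g(x)<s$, then $N(C(x);x)=\{0\}$. If $g(x)=s$, then $C(x)$ contains the ball $p(x)+s\mathbb B$, and so $N(C(x);x)\subset\mathbb R_+(x-p(x))$. In neither case does $-F(x)$ belong to the normal cone. Hence i) fails. □

**Example 4.1 (noncompact values).** Compactness of the values cannot be replaced by boundedness, even when they are convex, $\kappa$ is arbitrarily small, and $F$ is a translate of the identity.

Let $B$ be the closed unit ball of $\ell^2$. The map

$$f(u)=(1-\|u\|,u_1,u_2,\dots),$$

a familiar variant of Kakutani's example, is a $\sqrt2$-Lipschitz map of $B$ into itself without fixed points. On $H=\ell^2\times\mathbb R$, for $\epsilon>0$, put

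$$C(u,t)=\{(z,k):\ z\in B,\ \epsilon\|z-f(P_Bu)\|\le k\le2\epsilon\},\qquad F(x)=x+(0,1/\epsilon).$$

The values of $C$ are bounded, closed and convex, and $C$ is $\sqrt2\epsilon$-Lipschitz. Write $w=f(P_Bu)$. For all $(z,k)\in C(u,t)$,

$$\langle F(w,0),(z,k)-(w,0)\rangle=\langle w,z-w\rangle+k/\epsilon\ge0 .$$

So $(w,0)$ is the unique solution of the variational inequality for $F$ on $C(u,t)$. A solution of (SNVP) would therefore satisfy $u\in B$ and $u=f(u)$, which is impossible.

## 5. CONCLUSION

Under the condition $\kappa<\mu$, one value of $C$ determines the homotopy type of the feasible set of (SNVP) and the topology of its complement. For a contraction with compact $r$-prox-regular values, one value also provides a sufficient test for solvability, which is exact in the setting of Theorem 4.3.

The results carry over to the problem ($g$-SNVP) raised at the end of [3], in which the constraint is $g(x)\in C(x)$. If $g$ is a bijection with an $\ell$-Lipschitz inverse and $\kappa\ell<1$, the substitution $u=g(x)$ turns it into (SNVP) for the contraction $C\circ g^{-1}$ and the operator $F\circ g^{-1}$.

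Our existence proof is topological. It does not show that a projection algorithm converges under $\mathcal A_2$.

## REFERENCES

[1] H. BEN-EL-MECHAIEKH AND W. KRYSZEWSKI, Equilibria of set-valued maps on nonconvex domains, *Trans. Amer. Math. Soc.*, **349** (1997), 4159–4179.

[2] M. BLAGOJEVIĆ AND C. SCHÜTTE, Topology of the generalized Nash equilibrium problem, arXiv:2507.03753.

[3] M. BOUNKHEL, L. TADJ AND A. HAMDI, Iterative schemes to solve nonconvex variational problems, *J. Inequal. Pure Appl. Math.*, **4**(1) (2003), Article 14.

[4] A. BRESSAN, A. CELLINA AND A. FRYSZKOWSKI, A class of absolute retracts in spaces of integrable functions, *Proc. Amer. Math. Soc.*, **112** (1991), 413–418.

[5] D. CHAN AND J.S. PANG, The generalized quasi-variational inequality problem, *Math. Oper. Res.*, **7** (1982), 211–222.

[6] K.C. CHANG, Variational methods for non-differentiable functionals and their applications to partial differential equations, *J. Math. Anal. Appl.*, **80** (1981), 102–129.

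[7] F. CHAZAL, D. COHEN-STEINER AND A. LIEUTIER, A sampling theory for compact sets in Euclidean space, *Discrete Comput. Geom.*, **41** (2009), 461–479.

[8] F.H. CLARKE, *Optimization and Nonsmooth Analysis*, Wiley, New York (1983).

[9] F.H. CLARKE, R.J. STERN AND P.R. WOLENSKI, Proximal smoothness and the lower-$C^2$ property, *J. Convex Anal.*, **2** (1995), 117–144.

[10] B. CORNET AND M.-O. CZARNECKI, Necessary and sufficient conditions for the existence of (generalized) equilibria on a compact epi-Lipschitzian domain, *Comm. Appl. Nonlinear Anal.*, **7** (2000).

[11] H. COVITZ AND S.B. NADLER, JR., Multi-valued contraction mappings in generalized metric spaces, *Israel J. Math.*, **8** (1970), 5–11.

[12] S. EILENBERG AND D. MONTGOMERY, Fixed point theorems for multi-valued transformations, *Amer. J. Math.*, **68** (1946), 214–222.

[13] H. FEDERER, Curvature measures, *Trans. Amer. Math. Soc.*, **93** (1959), 418–491.

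[14] R.H. FOX AND E. ARTIN, Some wild cells and spheres in three-dimensional space, *Ann. of Math.*, **49** (1948), 979–990.

[15] L. GÓRNIEWICZ, S.A. MARANO AND M. ŚLOSARSKI, Fixed points of contractive multivalued maps, *Proc. Amer. Math. Soc.*, **124** (1996), 2675–2683.

[16] A. GRANAS AND J. DUGUNDJI, *Fixed Point Theory*, Springer, New York (2003).

[17] K. GROVE, Critical point theory for distance functions, *Proc. Sympos. Pure Math.*, **54**, Part 3 (1993), 357–385.

[18] J. GUDDAT, H.TH. JONGEN AND J. RÜCKMANN, On stability and stationary points in nonlinear optimization, *J. Austral. Math. Soc. Ser. B*, **28** (1986), 36–56.

[19] T. HADDAD, A. JOURANI AND L. THIBAULT, Reduction of sweeping process to unconstrained differential inclusion, *Pac. J. Optim.*, **4** (2008), 493–512.

[20] M.A. KRASNOSEL'SKIĬ AND P.P. ZABREĬKO, *Geometrical Methods of Nonlinear Analysis*, Springer, Berlin (1984).

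[21] D. REPOVŠ AND P.V. SEMENOV, On continuous choice of retractions onto nonconvex subsets, arXiv:0810.3895.

[22] B. RICCERI, Une propriété topologique de l'ensemble des points fixes d'une contraction multivoque à valeurs convexes, *Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur.* (8), **81** (1987), 283–286.

[23] H. SCHIRMER, Properties of the fixed point set of contractive multi-functions, *Canad. Math. Bull.*, **13** (1970), 169–173.
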